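# On the Cost of Learning Visual Concepts with Axis-Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushilevitz and Roth learn unions of patterns in an $n\times n$ picture, where every shape has at most $k$ axis-parallel edges, by listing about $n^k$ explanations of an example. We ask how far this exponent can be lowered, for fixed even $k\ge4$. We construct concepts that require $\Omega(\tau^2n^{k/2})$ statistical queries of tolerance $\tau$. When translations are allowed, each consists of a single pattern whose shape is a simple polygon. We show that the exponent $k/2$ is attained. A deterministic algorithm learns unions of $p\le\mathrm{poly}(n)$ patterns, with or without translations, with $\tilde O(p)$ mistakes and time $\tilde O(n^{k/2})$ per prediction. A statistical query version, which also uses unlabeled examples, matches the lower bound up to a factor $n^{o(1)}$ when $p=n^{o(1)}$ and the error is constant. On the other hand, lists of explanations computed from one example cannot give this saving: for patterns in fixed locations, they need length $\Omega(n^k)$ in every representation of polynomial size.

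**Keywords:** Computational Learning, Visual Concepts, Mistake Bounds, Statistical Queries

## 1. Introduction

Once a class is known to be learnable in polynomial time, it is natural to ask for the degree of the polynomial. We study this question for the *visual concepts* of (Kushilevitz & Roth, 1996). A pattern is a black and white coloring of a set of pixels, called its shape. A concept accepts the $n\times n$ pictures that contain one of $p$ unknown patterns. In the *static* version each pattern has a prescribed location, and in the *dynamic* version it may be translated.

Kushilevitz and Roth learn such concepts by *polynomial explainability*. From a positive picture they list every pattern that could account for it. For shapes with $k$ axis-parallel edges the list has length $O(n^k)$, and their static algorithm makes $O(pn^k)$ mistakes. Running Winnow on the same lists (Littlestone, 1988; Blum, Hellerstein, & Littlestone, 1995) reduces the mistakes to $O(p\log n)$, but each example still takes time about $n^k$. We know of no faster algorithm with a comparable mistake bound. In the other direction, their reduction from DNF spends four edges on a literal, which accounts for a cost of about $n^{k/4}$.

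We show that, for statistical queries, the correct exponent is $k/2$. The lower bound uses staircase polygons in which $k/2$ corners slide independently, each selecting one of $\Omega(n)$ pixels. It needs only a constant number of static patterns, or one dynamic pattern. Unlike the hardness result of (Jerrum, 1994) for translation-invariant concepts, it places no restriction on the hypothesis.

Most of our work goes into showing that no better example exists. We give a mistake-bound algorithm that predicts in time $\tilde O(n^{k/2})$, and a corresponding statistical query algorithm. For rectangles, this time is nearly linear in the number of pixels. The idea is to enumerate the edges of one direction exactly and to locate the others only roughly. There are two ways to choose the direction, and the product of their costs is at most about $n^k$. The remaining edges are then found by comparing the picture with earlier examples. Translations cost only logarithmic factors, although periodic patterns require some care.

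The use of earlier examples is necessary. Kushilevitz and Roth raise the possibility of explanations in representations other than DNF and CNF. We allow an explanation to be an arbitrary set of pictures, and prove that static concepts still need lists of length $\Omega(n^k)$. Their enumeration is therefore optimal for their method.

Several of our tools are borrowed. Winnow was applied to boxes in (Maass & Warmuth, 1998; Goldman, Kwek, & Scott, 2001), and turning prefix conditions into boxes is standard in text indexing (Lewenstein, 2013). For a single rectangle, the closest work is the nearly linear index of (Gawrychowski & Górkiewicz, 2025). Our way of reading a picture in both directions from a sparse set of rows is in the spirit of that index. Our treatment of translations follows the division into periodic and nonperiodic text used for synchronizing sets (Kempa & Kociumaka, 2019). Other tools are credited where they appear.

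Section 2 defines the models. Section 3 gives a general learning theorem. Section 4 applies it to pictures and proves the lower bound on explanations. Section 5 proves the two statistical query bounds, and Section 6 discusses extensions.

## 2. Preliminaries

Let $[n]=\{0,\dots,n-1\}$. The pixel $(i,j)\in[n]^2$, in column $i$ and row $j$, is the square $[i,i+1]\times[j,j+1]$. A *picture* gives each pixel the value 0 (white) or 1 (black). A *shape* is a nonempty set of pixels, and its *edges* are the maximal straight segments of its boundary. A shape may have holes and several components. A *pattern* gives a value to each pixel of a shape.

In the static version, a picture *contains* a pattern if it agrees with it. In the dynamic version, it must agree with some translate that lies wholly in the array. We do not allow rotation or scaling. The classes $\mathrm{Stat}(n,k,p)$ and $\mathrm{Dyn}(n,k,p)$ consist of the functions "the picture contains one of these patterns", for at most $p$ patterns with at most $k$ edges each.

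In the *mistake-bound* model the learner receives an arbitrary sequence of examples, and predicts each label before seeing it. In the *statistical query* model (Kearns, 1998) there is a distribution on examples. The learner submits a function $\chi(x,l)\in[0,1]$ and receives $\mathbf E\,\chi(x,f(x))$ up to an additive error $\tau$, the *tolerance*. As in (Kushilevitz & Roth, 1996), it may also draw unlabeled examples.

For the upper bounds we fix an even $k\ge4$ and a constant $c$, and assume that $p\le n^c$ and that $n$ is sufficiently large. Time is measured on a RAM with words of $O(\log n)$ bits. Constants, and the power of $\log n$ hidden by $\tilde O$, may depend on the fixed parameters. Logarithms are to base 2.

## 3. Prefix Explanations

In this section we let one entry of a list stand for many explanations. An entry supplies several strings, and leaves open how much of each string matters.

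**Definition.** Fix a constant $r$. A *record* is a tuple $(\kappa;s_1,\dots,s_r)$, where the *key* $\kappa$ has $O(\log n)$ bits and the $s_i$ are strings of length at most $n$ over an ordered alphabet. A *prefix term* is a tuple $(\kappa;w_1,\dots,w_r)$ of the same form. A record *extends* a term if the keys are equal and each $w_i$ is a prefix of $s_i$.

Let $E$ map every example to a list of at most $q$ records. An example $x$ *satisfies* a term if some record of $E(x)$ extends it. A class is *$(p',q)$-prefix explainable* if, for one such map $E$, every concept is a disjunction of at most $p'$ prefix terms.

A *comparison* takes the $i$-th strings of two records with equal keys. It returns their lexicographic order and the length of their longest common prefix.

**Example:** Take DNF formulae whose terms use consecutive variables. An example has $\Theta(n^2)$ ordinary explanations, but the $n$ records $(i;\,x_ix_{i+1}\cdots x_n)$ suffice. □

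We first turn records into boolean features, using a set of examples for reference.

**LEMMA 1** *Let $G$ be a set of at most $M$ examples, let $\nu=\lceil\log(Mq+n+1)\rceil$, and let $B=(2\nu)^{2r}$. Each example $x$ can be assigned a set $F_G(x)$ of at most $qB$ features, with the following property. For every term $T$ satisfied by a member of $G$, there is a set $F_G(T)$ of at most $B$ features such that*
$$x\text{ satisfies }T\iff F_G(x)\cap F_G(T)\ne\emptyset .$$
*If $M$ and $q$ are polynomial in $n$, then preprocessing the records of $G$ takes $\tilde O(|G|q)$ comparisons and other operations. Computing $F_G(x)$ from $E(x)$ then takes $\tilde O(q)$.*

**Proof:** For each key $\kappa$ and index $i$, sort the $i$-th strings of the records of $G$ with key $\kappa$. For a string $s$, let $\lambda(s)$ be the greatest length of a common prefix of $s$ and a string in this list. Let $\rho(s)$ be a position in the list where that length is attained. Binary search finds both, since the maximum is attained at a lexicographic neighbor of $s$.

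Suppose that $w$ is a prefix of some string in the list. The strings with prefix $w$ occupy an interval $I_w$ of positions, and
$$w\text{ is a prefix of }s\iff \rho(s)\in I_w\ \text{ and }\ \lambda(s)\ge|w|. \tag{1}$$
Indeed, either side implies $\lambda(s)\ge|w|$. In that case $s$ and the string at position $\rho(s)$ have the same first $|w|$ symbols.

Discard the records of $x$ whose keys do not occur in $G$. Map each remaining record to the point
$$(\rho(s_1),\lambda(s_1),\dots,\rho(s_r),\lambda(s_r))\in[2^\nu]^{2r}.$$
A feature is a pair $(\kappa,D)$, where $D$ is a product of $2r$ dyadic intervals. It belongs to $F_G(x)$ if $D$ contains the point of a record with key $\kappa$. Each point lies in $(\nu+1)^{2r}\le B$ such products.

By (1), a record with the key of $T$ extends $T$ exactly when its point lies in a certain box. Each side of this box is a union of at most $2\nu$ dyadic intervals, and their products give $F_G(T)$. ■

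**THEOREM 1** *Let $p'$ and $q$ be at most polynomial in $n$. A $(p',q)$-prefix explainable class is learnable with $\tilde O(p')$ mistakes by a deterministic algorithm that changes its state only after mistakes. A prediction takes one evaluation of $E$ and $\tilde O(q)$ comparisons and other operations. All updates together take $\tilde O(p'q)$ comparisons and other operations.*

**Proof:** Let $M=np'$, take $B$ from Lemma 1, and put $Q=qB$. The algorithm stores the positive examples on which it errs. Following (Bentley & Saxe, 1980), it keeps them in groups whose sizes are distinct powers of two.

Each group $G$ runs a version of Winnow on its own features. All weights are 1 when the group is formed, and only weights different from 1 are stored. The group *fires* on $x$ if the weights of $F_G(x)$ sum to at least $2Q$. The algorithm predicts 1 if some group fires. After a mistake on $x$ it acts as follows:

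- If $x$ is negative, it chooses a group $G$ that fired and resets the weights of $F_G(x)$ to 1.
- If $x$ is positive, it doubles the weights of $F_G(x)$ in every group $G$. It then forms the group $\{x\}$, and merges groups of equal size as long as there are any. A merged group starts with fresh weights.

Consider the run while at most $M$ examples are stored. Fix a term $T$ of the target, and let $x_T$ be the first stored example that satisfies it. Over time, $x_T$ belongs to at most $1+\log M$ groups. In each of them, the features of $F_G(T)$ occur only in positive examples, so their weights are never reset. Each later mistake on an example satisfying $T$ doubles one of these weights in the current group of $x_T$. A weight is doubled only when it is below $2Q$. Thus the number of mistakes on positive examples is at most
$$p'\bigl(1+(1+\log M)B\log(4Q)\bigr)=\tilde O(p').$$
This is less than $M$, so the limit $M$ is never reached.

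For negative examples, consider the sum of $(\text{weight}-1)$ over the features of one group. It starts at zero and is never negative. A doubling step raises it by less than $2Q$, and a reset lowers it by at least $Q$. So a group has at most twice as many resets as doubling steps. At most $1+\log M$ groups exist at any time, and hence there are $\tilde O(p')$ mistakes on negative examples.

The time bounds follow from Lemma 1, since a prediction consults $O(\log n)$ groups and a stored example is preprocessed $O(\log n)$ times. ■

## 4. Learning Visual Concepts

We now apply Theorem 1 to pictures, and then show that ordinary explanations cannot achieve the same bound.

**THEOREM 2** *For fixed even $k\ge4$ and $p\le n^c$, each of $\mathrm{Stat}(n,k,p)$ and $\mathrm{Dyn}(n,k,p)$ is learnable by a deterministic algorithm with $\tilde O(p)$ mistakes. Each prediction takes time $\tilde O(n^{k/2})$, and all updates together take time $\tilde O(pn^{k/2})$.*

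To compare parts of pictures we use the method of (Karp, Miller, & Rosenberg, 1972). A *block* is a rectangle whose sides are powers of two. A dictionary gives blocks *names* of $\beta=\lceil(c+5)\log n\rceil$ bits, so that blocks of equal dimensions have equal names exactly when their contents are equal. A block is looked up by its dimensions and the names of its two halves, and receives a new name if it is absent.

Naming all blocks of a picture takes time $\tilde O(n^2)$, and there are enough names for $n^{c+2}$ pictures. A rectangle is the union of four blocks placed at its corners. Equality of two rectangles can therefore be tested in constant time, and their first difference can be found by binary search.

**LEMMA 2** *In each version there is a procedure that, from a picture $x$ and the names of its blocks, computes a list $E(x)$ of $\tilde O(n^{k/2})$ records in time $\tilde O(n^{k/2})$. Given a common dictionary, comparisons take time $\tilde O(1)$. For every pattern $P$ with at most $k$ edges, and every naming of the blocks inside $P$, there is a set of $O(1)$ prefix terms such that:*

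1. *A picture that satisfies one of the terms contains $P$.*
2. *A picture that contains $P$, and uses the given names for the blocks inside $P$, satisfies one of the terms.*

**Proof of Theorem 2:** Run the algorithm of Theorem 1 on these lists. Keep the new dictionary entries after a mistake, and delete them after a correct prediction. Correct predictions leave the state unchanged, so we may remove them from the sequence.

Consider the remaining pictures, up to the first $n^{c+2}$. They share one naming. On these pictures the target is a disjunction of $O(p)$ prefix terms, namely those of the target patterns that occur in at least one of them. Theorem 1 bounds the mistakes by $\tilde O(p)<n^{c+2}$, so the names never run out. It also gives the time bounds. ■

The next two subsections prove Lemma 2.

### 4.1. The Static Version

Let the edges of a shape lie on the vertical lines $X_0<\dots<X_a$ and the horizontal lines $Y_0<\dots<Y_b$, where each line carries an edge. Then $(a+1)+(b+1)\le k$. Call the column intervals $[X_{i-1},X_i)$ *slabs*, and the row intervals $[Y_{j-1},Y_j)$ *bands*. The shape is a union of *cells*, each the product of a slab and a band.

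The *scale* of an interval is the largest power of two not exceeding its length. The *type* of the shape consists of the scales $g=(g_1,\dots,g_a)$ of the slabs, the scales $h=(h_1,\dots,h_b)$ of the bands, and the set of index pairs of its cells. There are $\tilde O(1)$ types, and we produce records for each type separately. Define
$$\Lambda(h)=n\prod_{j=1}^b h_j,\qquad \Gamma(h)=n\,\frac{\prod_{j=2}^b\max(h_{j-1},h_j)}{\prod_{j=1}^b h_j},$$
and define $\Lambda(g)$ and $\Gamma(g)$ in the same way. At most $\Lambda(g)$ sequences $X$ have scales $g$, since there are at most $n$ choices for $X_0$ and $g_i$ choices for the $i$-th width.

A *seed vector* is a sequence of rows $\sigma_1,\dots,\sigma_b$ such that $h_j$ divides $\sigma_j$ and
$$|\sigma_j-\sigma_{j-1}|\le4\max(h_{j-1},h_j)\qquad(2\le j\le b). \tag{2}$$
Choosing the entries in order shows that there are $O(\Gamma(h))$ seed vectors. Band $j$ has length in $[h_j,2h_j)$, so every shape of this type has a seed vector with $\sigma_j$ in band $j$ for all $j$.

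The main observation is that
$$\Lambda(h)\Gamma(h)=n^2\prod_{j=2}^b\max(h_{j-1},h_j)\le n^{b+1}. \tag{3}$$
Multiplying by the same inequality for $g$ gives
$$\bigl(\Lambda(g)\Gamma(h)\bigr)\cdot\bigl(\Lambda(h)\Gamma(g)\bigr)\le n^k .$$
After exchanging rows and columns for this type if necessary, we may assume that
$$\Lambda(g)\Gamma(h)\le n^{k/2}. \tag{4}$$

Produce one record for each sequence $X$ with scales $g$ and each seed vector $\sigma$. Its key consists of the type, $X$ and $\sigma$. For each cell $(i,j)$ it has two strings, whose symbols are the rows of the picture restricted to slab $i$. One reads the rows $\sigma_j,\sigma_j+1,\dots,n-1$, and the other reads $\sigma_j-1,\dots,0$. Add empty strings to bring their number to a constant $r$.

The strings are stored as pointers into the picture, and are compared by binary search with rectangle equality tests. By (4), there are $\tilde O(n^{k/2})$ records in all.

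Given $P$, choose a seed vector with one entry in each band. Form a term by reading each cell of $P$ from its seed up to the top of the band and down to the bottom. A picture satisfies this term exactly when it contains $P$. This proves the static case.

### 4.2. The Dynamic Version

When a pattern moves, fixed seeds meet it in different rows, and the construction above would need up to $n$ terms for one pattern. We therefore choose seeds that move with the contents of the picture.

Fix a type satisfying (4). Let $d=h_{j^*}$ be the smallest scale of a band. An *offset vector* is an integer vector $\delta$ that satisfies (2), has $\delta_{j^*}=0$, and has each $\delta_j$ a multiple of $h_j/2$. Choosing the entries outward from $j^*$ shows that their number is
$$O\left(\frac{\prod_{j=2}^b\max(h_{j-1},h_j)}{\prod_{j\ne j^*}h_j}\right)=O\bigl(\Gamma(h)\,d/n\bigr). \tag{5}$$

Let $R(X,\delta,v)$ be the record read as before from the seeds $v+\delta_j$. We omit it if a seed is outside the picture. Its key now consists of the type, the widths of the slabs, and $\delta$.

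Given $P$, we will number its rows and choose $\delta$ so that row $\delta_j$ lies in band $j$ for every $j$. An occurrence has *shift* $t$ if row 0 of $P$ falls on row $t$ of the picture. Whenever all the rows $u+\delta_j$ lie in their bands, let $T(P,u)$ be the term read from these rows of $P$. Then $R(X,\delta,v)$ extends $T(P,u)$ exactly when $P$ occurs with vertical lines $X$ and shift $v-u$. We use only records and terms of these forms, so part 1 of the lemma holds.

For each $(X,\delta)$ we will compute a set $V$ of $\tilde O(n/d)$ rows, and list $R(X,\delta,v)$ for $v\in V$. By (4) and (5), this gives $\tilde O(n^{k/2})$ records. For part 2 it suffices to find a set $U$ of $O(1)$ admissible values of $u$, depending only on $P$ and its names, with the following property:

$(*)$ If $P$ occurs with vertical lines $X$, then some such occurrence has a shift $t$ with $(t+U)\cap V\ne\emptyset$.

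If $d<4(2\beta+5)$, put row 0 anywhere in band $j^*$, and let each other $\delta_j$ be a multiple of $h_j$ in band $j$. Then $V=[n]$ and $U=\{0\}$ suffice.

Otherwise, let $\ell$ be the largest power of two not exceeding $d/(4(2\beta+5))$. The *middle* of band $j$ is the interval $[Y_{j-1}+h_j/4,\,Y_{j-1}+3h_j/4)$. Put row 0 in the middle of band $j^*$, and let $\delta_j$ be the multiple of $h_j/2$ in the middle of band $j$. Then $\ell$ divides every $\delta_j$, and
$$\text{all rows within distance }(2\beta+5)\ell\text{ of }\delta_j\text{ lie in band }j. \tag{6}$$

A *strip* is a set of consecutive columns whose width is a power of two. We regard it as a string $z$ of $n$ rows. There are $O(n\log n)$ strips. For each strip and each possible $\ell$ we compute two kinds of information.

*Survivors.* The *window* at position $y$, for $0\le y\le n-4\ell$, is the block $z[y,y+4\ell)$. A position is *isolated* if no other position within distance $\ell$ has the same window. We thin the isolated positions by the bitwise rule of (Awerbuch, Goldberg, Luby, & Plotkin, 1989). Initially all of them are alive. In round $i=1,\dots,\beta$, a live position dies if the name of its window has $i$-th bit 1, and some live position within distance $\ell$ has $i$-th bit 0. The *survivors* of the last round have three properties.

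- They are more than $\ell$ apart. Two closer survivors would have names differing in some bit, and one would have died in that round.
- Every isolated position has a survivor within distance $\beta\ell$. This is because a position that dies is within distance $\ell$ of one that lives through the same round.
- Whether $y$ survives depends only on the names of the windows at positions within distance $(\beta+1)\ell$ of $y$.

*Runs.* Let $e$ be a multiple of $\ell$ such that $z[e,e+2\ell)$ exists and has least period $\pi\le\ell$. The *run at $e$* is the maximal interval $[\alpha,\omega)\supseteq[e,e+2\ell)$ on which $z$ has period $\pi$. Since $\pi$ is least, the substrings of length $\pi$ starting at $e,\dots,e+\pi-1$ are distinct. The *phase* $\varphi$ is the starting position, modulo $\pi$, of the lexicographically least of them.

The period and phase are found with $O(\ell)$ comparisons of rectangles, and the ends of the run by binary search. Equal windows are found by sorting their names. Thus all survivors and runs are computed in time $\tilde O(n^2)$, which is within our bound since $k\ge4$.

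*The set $V$.* Cover each cell $(i,j)$ by two *pieces* of width $g_i$ and full height, one at each side. Given $X$, each piece $\iota$ lies in a strip $z_\iota$. Write $\delta_\iota$ for the offset of its band. For each multiple $e$ of $\ell$ in $[n]$, call the following integers the *anchors* of $e$:

(a) for each piece $\iota$, the survivors of $z_\iota$ within distance $(\beta+1)\ell$ of $e+\delta_\iota$;

(b) for each piece $\iota$, the ends $\alpha_\iota$ and $\omega_\iota$ of the run of $z_\iota$ at $e+\delta_\iota$, if there is one;

(c) if every piece has such a run, then for each $\iota$ the largest element of $K$ that is at most $\alpha_\iota$.

Here $K$ is the set of integers $y$ for which the vector $\bigl((y-\varphi_\iota)\bmod\pi_\iota\bigr)_\iota$ is lexicographically least. A similar alignment of periodic strings appears in (Marcus & Sokol, 2013). The set $K$ is a residue class modulo $L=\operatorname{lcm}_\iota\pi_\iota$. It can be computed one coordinate at a time: on a class $y+L'\mathbb Z$, the least value of the next coordinate is $(y-\varphi_\iota)\bmod\gcd(L',\pi_\iota)$, and Euclid's algorithm finds the subclass attaining it.

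For each anchor $y$ of $e$, put into $V$ the integer in $[e,e+\ell)$ congruent to $y$ modulo $\ell$. Each $e$ has $O(\beta)$ anchors. So $V$ has size $\tilde O(n/\ell)=\tilde O(n/d)$, and is computed within the same time bound.

*The set $U$.* With an occurrence of shift $t$, associate the multiple $e$ of $\ell$ in $[t,t+\ell)$. We will find a set $H$ of $O(1)$ integers, depending only on $P$ and its names, such that some occurrence with lines $X$ has an anchor in $t+H$. The corresponding $v\in V$ satisfies $0\le v-t<2\ell$. Hence $(*)$ holds for
$$U=\{u\in[0,2\ell):u\text{ is congruent modulo }\ell\text{ to an element of }H\}.$$
This set has at most $2|H|$ elements, all admissible by (6).

Let $w_\iota$ be the string of $P$ in piece $\iota$, indexed by the rows of $P$.

*Case 1: for some $\iota$, position $\delta_\iota$ is isolated in $w_\iota$.* Apply the thinning rule to $w_\iota$. It leaves a survivor $y_0$ within distance $\beta\ell$ of $\delta_\iota$. By (6), all windows that determine its survival lie inside the piece. Therefore $t+y_0$ is a survivor of $z_\iota$ in every occurrence. It is an anchor of kind (a), and we take $H=\{y_0\}$.

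If Case 1 fails, every window $w_\iota[\delta_\iota,\delta_\iota+4\ell)$ equals a window at distance at most $\ell$, and so has least period $\pi_\iota\le\ell$. We use the theorem of (Fine & Wilf, 1965): a string with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. It shows that the least period $\pi'$ of any substring of length $2\ell$ of this window divides $\pi_\iota$. The substring contains a full period of the window, so $\pi'$ is a period of the window too, and $\pi'=\pi_\iota$. Thus, in every occurrence, each $z_\iota$ has a run of period $\pi_\iota$ at $e+\delta_\iota$, and this run contains the translated window. Two cases remain.

*Case 2: some whole string $w_\iota$ does not have period $\pi_\iota$.* Extend its window in both directions as far as the period persists. At least one end $y_0$ of the resulting interval is caused by a mismatch inside the piece. Then $t+y_0$ is an end of the run in every occurrence. It is an anchor of kind (b), and we take $H=\{y_0\}$.

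*Case 3: every $w_\iota$ has period $\pi_\iota$.* Take the occurrence with lines $X$ whose shift $t$ is least. Every piece lies inside its run. Let $a_\iota$ be the lowest row of piece $\iota$ in $P$. If $\alpha_\iota\le t+a_\iota-L$ for all $\iota$, then moving down by $L$ keeps each piece inside its run and preserves its contents. That would give an occurrence with a smaller shift. So for some $\iota$,
$$t+a_\iota-L<\alpha_\iota\le t+a_\iota .$$
The anchor $y$ of kind (c) for this piece satisfies $a_\iota-2L<y-t\le a_\iota$. The residues $\varphi_\iota-t$ modulo $\pi_\iota$ are determined by $P$, and hence so is the class $K_P=K-t$. We take
$$H=\bigcup_\iota\bigl(K_P\cap(a_\iota-2L,\,a_\iota]\bigr),$$
to which each piece contributes two elements.

This establishes $(*)$ and completes the proof of Lemma 2. ■

### 4.3. Staircases

Our lower bounds all use one family of shapes. Let $k=2m\ge4$, not necessarily constant, and let $N\ge2$. For $u,v\in[N]^m$, define the *corner pixels*
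$$A_1=(u_1,v_1),\qquad A_i=\bigl(2Ni+u_i,\ 2N(m+2-i)+v_i\bigr)\quad(2\le i\le m).$$
The *staircase* $S(u,v)$ is the union, over $i\ge2$, of the rectangles with opposite corner pixels $A_1$ and $A_i$. The columns of $A_2,\dots,A_m$ increase while their rows decrease. So $S(u,v)$ is a simple polygon with exactly $k$ edges. It fits in a square of side $(k+2)N$, which we call a *tile*.

For $1\le i\le m$ and $j\in[N]$, the *variable pixel* $Z_{i,j}$ is the location of $A_i$ when $u_i=j$ and $v_i=N-1-j$. Write $S_u$ for the staircase with $v_i=N-1-u_i$ for all $i$.

**LEMMA 3** *(i) The variable pixels in $S_u$ are exactly $Z_{1,u_1},\dots,Z_{m,u_m}$. (ii) Of any two staircases with different parameters, one has at least $N$ pixels outside the other.*

**Proof:** (i) The pixel $Z_{1,j}$ lies in $S_u$ exactly when $j\ge u_1$ and $N-1-j\ge N-1-u_1$, that is, when $j=u_1$. For $i\ge2$, the pixel $Z_{i,j}$ is to the right of the rectangles with smaller index and above those with larger index. It lies in the $i$-th rectangle exactly when $j\le u_i$ and $N-1-j\le N-1-u_i$, that is, when $j=u_i$.

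(ii) The family is symmetric under transposition, so we may assume that $u\ne u'$. If $u_1<u_1'$, take the pixels of $S(u,v)$ in column $u_1$. If $u_i>u_i'$ for some $i\ge2$, take column $2Ni+u_i$ in the rows from $2N(m+2-i)-N$ to $2N(m+2-i)$. In both cases these are at least $N$ pixels of $S(u,v)$ outside $S(u',v')$. The other cases follow by exchanging the two shapes. ■

We now consider explanations in an arbitrary representation. Suppose that each concept is written, in some fixed way, as a union of at most $p'$ sets of pictures, called its *parts*. An *explainer* is a randomized map, independent of the concept, from a picture to a list of at most $q$ sets. It has *success probability* $\gamma$ if, for every concept and every positive picture $x$, the list includes a part containing $x$ with probability at least $\gamma$. We place no limit on its running time. The explainers of Kushilevitz and Roth have monomials as parts.

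**THEOREM 3** *Let $k\ge4$ be even and $N=\lfloor n/(k+2)\rfloor\ge2$. In any representation of $\mathrm{Stat}(n,k,1)$ with $p'<2^{N-1}$, an explainer with success probability $\gamma$ has $q\ge\gamma N^k/2$.*

**Proof:** Call a part *large* if it contains at least a fraction $1/(2p')$ of the positive pictures of its concept. The other parts together cover at most half of those pictures.

Draw $x$ uniformly. For a staircase $S$, let $f_{S,x}$ be the concept whose pattern is $x$ restricted to $S$. Conditioned on this pattern, $x$ is uniform among the positive pictures. Hence, with probability at least $\gamma/2$, the list for $x$ includes a large part of $f_{S,x}$.

No set is a large part of both $f_{S,x}$ and $f_{S',x}$ when $S\ne S'$. Indeed, by Lemma 3 we may assume that $|S\setminus S'|\ge N$. The intersection of the two concepts is then at most a fraction $2^{-N}<1/(2p')$ of $f_{S',x}$. Summing over the $N^k$ staircases, the expected length of the list is at least $\gamma N^k/2$. ■

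Staircases also give a reduction from DNF with two edges per literal.

**COROLLARY 1** *For $k$ and $N$ as in Theorem 3, a mistake-bound algorithm for $\mathrm{Stat}(n,k,p)$ yields one for disjunctions of $p$ nonempty monomials, each with at most $k/2$ literals, over $N$ variables. The mistake bound is unchanged, and the extra time is $O(n^2)$ per example.*

**Proof:** Write the $j$-th variable in all of $Z_{1,j},\dots,Z_{m,j}$, and leave the other pixels white. Pad each monomial to $m$ literals by repetition. If its variables have indices $u_1,\dots,u_m$, then by Lemma 3 it is computed on these pictures by a pattern with shape $S_u$. ■

## 5. Noisy Data

Kushilevitz and Roth handle classification noise through statistical queries, which can be simulated from noisy labels (Kearns, 1998). In this model we can determine the exponent. The lower bound applies the orthogonality argument of (Kearns, 1998; Blum et al., 1994) to staircases.

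**THEOREM 4** *Let $k\ge4$ be even, and consider either*

- *$\mathrm{Stat}(n,k,2^{k/2-1})$, with $N=\lfloor n/(k+2)\rfloor$, or*
- *$\mathrm{Dyn}(n,k,1)$, with $N=\lfloor n/((k+2)2^{k/2-1})\rfloor$.*

*Assume that $N\ge2$. Suppose that an algorithm makes at most $Q$ statistical queries of tolerance at least $\tau$, and achieves error at most $1/4$ with probability at least $1/2$. Then*
$$Q\ge2\tau^2\,(N^{k/2}-8).$$
*This holds for a fixed, known distribution, with unlimited unlabeled examples and arbitrary hypotheses, even if all shapes are simple polygons.*

**Proof:** Let $m=k/2$, and draw independent uniform bits $z_{i,j}$ for $1\le i\le m$ and $j\in[N]$. For each $u\in[N]^m$ we realize the parity
$$f_u(z)=z_{1,u_1}\oplus\dots\oplus z_{m,u_m}$$
as a concept, on a picture that depends on $z$ alone.

In the static case, write $z_{i,j}$ in $Z_{i,j}$ and leave everything else white. For each $b\in\{0,1\}^m$ of odd weight, take the pattern on $S_u$ that has value $b_i$ in $Z_{i,u_i}$ and is white elsewhere. By Lemma 3, the union of these $2^{m-1}$ patterns computes $f_u$.

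In the dynamic case, place $2^{m-1}$ tiles side by side, one for each $b$ of odd weight. In tile $b$, write $z_{i,j}\oplus b_i$ in $Z_{i,j}$, and blacken the *marker* $\{2N,2N+1\}^2$. All other pixels are white. No variable pixel shares a side with another variable pixel or with a marker, so the markers are the only black $2\times2$ squares.

Every $S_u$ contains the marker. Let $P_u$ be the pattern on $S_u$ that is black on the marker and white elsewhere. An occurrence of $P_u$ must align its marker with that of a tile. It occurs in tile $b$ exactly when $z_{i,u_i}=b_i$ for all $i$. Thus the single pattern $P_u$ computes $f_u$.

The $N^m$ functions $(-1)^{f_u}$ are orthonormal. Write a query as $\chi(z,l)=\chi_0(z)+(-1)^l\chi_1(z)$, where $|\chi_1|\le1/2$. Let the oracle answer $\mathbf E\chi_0$ whenever this is within the tolerance, and answer exactly otherwise. By Bessel's inequality, the answer $\mathbf E\chi_0$ is allowed for all but at most $1/(4\tau^2)$ targets.

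Fix the coins and unlabeled examples of the algorithm, whose distribution does not depend on $u$. For all but at most $Q/(4\tau^2)$ targets, the algorithm follows the run in which every answer is $\mathbf E\chi_0$, and so outputs the same hypothesis. Error at most $1/4$ means correlation at least $1/2$. By Bessel's inequality again, one hypothesis achieves this for at most four targets. Averaging over the coins and examples gives $N^m/2\le Q/(4\tau^2)+4$. ■

The features of Section 3 give an upper bound in the same model.

**THEOREM 5** *Fix an even $k\ge4$, and let $p,1/\varepsilon,1/\delta\le n^c$. Each of $\mathrm{Stat}(n,k,p)$ and $\mathrm{Dyn}(n,k,p)$ can be learned under every distribution, to error $\varepsilon$ with probability $1-\delta$, from unlabeled examples and $\tilde O(pn^{k/2}/\varepsilon)$ statistical queries. The tolerance satisfies $1/\tau=\tilde O(p/\varepsilon^2)$, and the running time is polynomial.*

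**Proof:** Given $J$ events, a sample of size $\lceil\theta^{-1}\ln(3J/\delta)\rceil$ meets all those of probability at least $\theta$, except with probability $\delta/3$. We use this fact for three unlabeled samples.

- *Fixing names.* Draw $\tilde O(p/\varepsilon)$ pictures, so that every target pattern of probability at least $\varepsilon/(4p)$ occurs in one of them. Freeze their dictionary. For any picture $x$, compute $E(x)$ using this dictionary, extended temporarily to $x$. Now $E$ is a fixed map, and Lemma 2 expresses the target patterns that occurred by $p'=O(p)$ prefix terms.
- *Fixing features.* Draw a set $G$ of $\tilde O(p/\varepsilon)$ pictures, so that each of these terms with probability at least $\varepsilon/(4p')$ is satisfied in $G$. Use the features of Lemma 1, with a separate dictionary for comparisons. There is a set $\Phi$ of at most $p'B$ features that occur only in positive pictures and miss positive pictures of total probability at most $\varepsilon/2$.
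- *Collecting candidates.* Let $\theta=\varepsilon/(8p'B)$. Draw $\tilde O(1/\theta)$ pictures and list all their features. These $\tilde O(pn^{k/2}/\varepsilon)$ candidates include every member of $\Phi$ of probability at least $\theta$.

Start with the empty disjunction $h$, and go through the candidates once. For a candidate $\phi$, estimate
$$\Pr[\phi\in F_G(x),\ f(x)=0]\qquad\text{and}\qquad\Pr[\phi\in F_G(x),\ h(x)=0]$$
with tolerance $\tau=\varepsilon\theta/16$. Add $\phi$ to $h$ if the first answer is at most $\tau$ and the second is at least $\theta$.

Each addition raises $\Pr[h=1]$ by at least $\theta/2$, so there are at most $2/\theta$ additions. Each covers negative pictures of probability at most $2\tau$. Hence $\Pr[h=1,f=0]\le\varepsilon/4$.

A member of $\Phi$ cannot fail the first test. If it is not added, then either it was not a candidate or it failed the second test. In both cases, the pictures that have it and are rejected by the final $h$ have probability less than $2\theta$. Hence $\Pr[h=0,f=1]\le\varepsilon/2+2\theta p'B=3\varepsilon/4$. ■

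Theorems 4 and 5 together give the exponent.

**COROLLARY 2** *Fix an even $k\ge4$ and $\varepsilon=\delta=1/4$. Let $1\le p\le n^{o(1)}$, with $p\ge2^{k/2-1}$ in the static version. In both versions, given unlabeled examples, $n^{k/2+o(1)}$ statistical queries of tolerance $n^{-o(1)}$ suffice. Every algorithm with tolerance $n^{-o(1)}$ needs $n^{k/2-o(1)}$ queries.*

## 6. Discussion

Kushilevitz and Roth also learn polygons of perimeter $O(\log n)$. For statistical queries this bound cannot be raised. A staircase has perimeter at most $4(k+2)N$. Take $k=2\lfloor\log n\rfloor$, let $N$ grow arbitrarily slowly, and place the static construction in a corner of the picture. It has at most $n$ patterns, each of perimeter $O(N\log n)$, and it requires $Q/\tau^2=n^{\omega(1)}$.

The saving depends on the dimension. Consider static patterns in $[n]^D$, for fixed $D\ge2$, whose boundaries lie in at most $k$ axis-parallel hyperplanes. Let $k\ge2D$ be a fixed multiple of $D$. The exponent is then $k(1-1/D)$, in the sense of Corollary 2.

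For the upper bound, let $g^1,\dots,g^D$ be the scale vectors. Using seeds in direction $i$ and exact coordinates in the other directions gives $O(\Gamma(g^i)\prod_{j\ne i}\Lambda(g^j))$ records. By (3) and the bound $\prod_j\Lambda(g^j)\le n^k$, the product of these $D$ costs is $O(n^{k(D-1)})$. One of them is therefore $O(n^{k(1-1/D)})$. Naming takes time $\tilde O(n^D)$, and the rest of the static argument is unchanged.

For the lower bound, take $k/D$ corners with offsets in $[N]^D$. Place them as in Section 4.3, with base value $2N$ in each further coordinate of $A_2,A_3,\dots$. Restrict the offsets to the most frequent coordinate sum. This leaves $\Omega(N^{D-1})$ pairwise incomparable positions for each corner, so the proofs of Lemma 3(i) and Theorem 4 apply.

Two questions remain. Theorem 4 does not bound the running time of learners that inspect labeled examples directly, and for these we have only the reduction of Corollary 1. It would be interesting to know whether they can go below the exponent $k/2$ for large $k$. Also, our upper bounds need axis-parallel edges. There are about $n^{2k}$ polygons with $k$ integer vertices and arbitrary slopes, and we do not know whether the square root of this number again suffices.

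## References

Awerbuch, B., A. V. Goldberg, M. Luby, & S. A. Plotkin. (1989). Network decomposition and locality in distributed computation. In *Proceedings of FOCS '89*, pages 364–369.

Bentley, J. L. & J. B. Saxe. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4):301–358.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, & S. Rudich. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC '94*, pages 253–262.

Blum, A., L. Hellerstein, & N. Littlestone. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40.

Fine, N. J. & H. S. Wilf. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114.

Gawrychowski, P. & A. Górkiewicz. (2025). Better indexing for rectangular pattern matching. arXiv:2508.17365.

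Goldman, S. A., S. S. Kwek, & S. D. Scott. (2001). Agnostic learning of geometric patterns. *Journal of Computer and System Sciences*, 62(1):123–151.

Jerrum, M. (1994). Simple translation-invariant concepts are hard to learn. *Information and Computation*, 113(2):300–311.

Karp, R. M., R. E. Miller, & A. L. Rosenberg. (1972). Rapid identification of repeated patterns in strings, trees and arrays. In *Proceedings of STOC '72*, pages 125–136.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006.

Kempa, D. & T. Kociumaka. (2019). String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. In *Proceedings of STOC '19*, pages 756–767.

Kushilevitz, E. & D. Roth. (1996). On learning visual concepts and DNF formulae. *Machine Learning*, 24:65–85.

Lewenstein, M. (2013). Orthogonal range searching for text indexing. arXiv:1306.0615.

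Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Maass, W. & M. K. Warmuth. (1998). Efficient learning with virtual threshold gates. *Information and Computation*, 141(1):66–83.

Marcus, S. & D. Sokol. (2013). 2D Lyndon words and applications. arXiv:1301.0103.
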